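# On Rejection and Collapse in Non-convex RKDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many sample points are eventually rejected by the reweighting iteration for the robust kernel density estimator with truncated quartic loss, started at the KDE. Assume that the density $f$ is bounded and equals its maximum only on a null set, and that $\sigma\to0$ and $n\sigma^d\to\infty$. Then the answer is none or almost all. With probability tending to one, this holds simultaneously for all rejection radii above a mild lower bound, so it covers radii chosen from the data. The two cases are separated by one number, computed exactly from the Gram matrix. We find the asymptotics of this threshold when $n\sigma^d/\log n$ tends to zero or infinity, and we identify the limit of the iteration above it. We also give a necessary and sufficient condition on the radius for $L^1$ consistency.

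## 1 Introduction

**Definition 1.** Let $\Phi_\sigma$ be the feature map of a smoothing kernel $k_\sigma$ with RKHS $\mathcal H_\sigma$, and fix a radius $c>0$. An estimate $g\in\mathcal H_\sigma$ *rejects* the sample point $X_i$ if $\|\Phi_\sigma(X_i)-g\|_{\mathcal H_\sigma}\ge c$.

The robust kernel density estimator (RKDE) of Kim and Scott [5] is an M-estimate of the mean of the $\Phi_\sigma(X_i)$, computed by iterative reweighting. For the truncated quartic loss $\rho(t)=c^4-((c^2-t^2)^+)^2$, one step gives $X_i$ a weight proportional to

$$\left(c^2-\|\Phi_\sigma(X_i)-g\|_{\mathcal H_\sigma}^2\right)^+=\left(\tau+2g(X_i)-\|g\|_{\mathcal H_\sigma}^2\right)^+,\qquad \tau:=c^2-k_\sigma(0,0).$$

We use $\tau$ to parametrize the radius. The manuscript [1] takes $\tau=0$ and argues that any fixed number of steps converges to the same number of steps of a population map.

The purpose of such a loss is to discard a few outlying points. Can the radius be chosen so that the iteration, run indefinitely, discards five percent of the sample, say?

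Under the assumptions in the abstract, it cannot. There is an explicit threshold $\hat\tau_n$ at or above which no point is ever rejected. Below it, however slightly, all but $o(n)$ points are eventually rejected, and the estimate is asymptotically singular to $f$ (Theorems 1 and 2). Theorem 3 locates the threshold. Theorem 4 characterizes the radii that give a consistent estimator. Theorem 5 gives conditions under which the convergence considered in [1] is, or is not, uniform in the number of steps.

Kim and Scott [5] show that reweighting decreases the objective and approaches the set of stationary points. For non-convex losses this leaves open which stationary point is reached. Vandermeulen and Scott prove consistency for a class of convex losses [8], and show that a different robust estimator converges to a transform of $f$ [9]. Our results concern the output of the iteration, which need not be a global minimizer. We do not rely on any statement of [1].

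Three ingredients have precedents. Until truncation begins, the population iteration is Kingman's selection–mutation recursion [6, 3] with a state-dependent mutation rate. The expansion in powers of $f$ and the limiting shape $f/(\lambda-f)$ are familiar there. The limiting sample weights are the centralities of Katz [4]. Finally, the monotonicity argument in Theorem 1 is related to the one Carmon and Duchi [2] use for cubic regularization. The main work here is to control the iteration after truncation begins, which may happen arbitrarily late, without any bound on the norm of the Gram matrix.

## 2 Basics

Let $f$ be a bounded pdf on $\mathbb R^d$, let $M=\|f\|_{L^\infty}$, and take a version with $0\le f\le M$. We say that $f$ has *no flat top* if $\{f=M\}$ is Lebesgue null. The sample $X_1,\dots,X_n$ is iid from $f$.

The kernel $k_\sigma(x,x')=\sigma^{-d}q(\|x-x'\|_2/\sigma)$ is assumed positive semidefinite, with $q$ continuous and nonincreasing on $[0,\infty)$ and $q(\|\cdot\|_2)$ a pdf. All limits in $n$ are taken with $\sigma\to0$ and $n\sigma^d\to\infty$.

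Define the following maps, each normalized to return a pdf:

$$R_{\sigma,n}(g)\propto\sum_{i=1}^n\Phi_\sigma(X_i)\left(\tau+2g(X_i)-\|g\|_{\mathcal H_\sigma}^2\right)^+,\qquad R(g)\propto f\cdot\left(\tau+2g-\|g\|_{L^2}^2\right)^+.$$

Write $g_m=R_{\sigma,n}^m(\bar f_{\sigma,n})$, where $\bar f_{\sigma,n}$ is the KDE. Fix a number $\tau_0>\|f\|_{L^2}^2-2M$, for example $\tau_0=0$. This inequality says exactly that $R(f)$ is defined at $\tau=\tau_0$.

We treat both iterations through their weights.

* In the *sample model*, $P$ is uniform on $\{1,\dots,n\}$, $A$ is the matrix $(k_\sigma(X_i,X_j)/n)_{i,j}$, and $G(u)=\frac1n\sum_i u_i\Phi_\sigma(X_i)$.
* In the *population model*, $P$ has density $f$, $A$ is multiplication by $f$, and $G(u)=fu$.

Unmarked norms and inner products are those of $L^2(P)$, and $Pu=\int u\,dP$. In both models $A$ is positive semidefinite and preserves nonnegativity, and $\|G(u)\|_{L^1}\le P|u|$. Put

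$$L=\|A\|_{op},\qquad \mu_j=\langle1,A^j1\rangle,\qquad Q(u)=\langle u,Au\rangle .$$

In the sample model, $Q(u)=\|G(u)\|^2_{\mathcal H_\sigma}$ and $L$ is the norm of the operator $T_{\sigma,n}=\frac1n\sum_i\Phi_\sigma(X_i)\langle\Phi_\sigma(X_i),\cdot\rangle_{\mathcal H_\sigma}$ of [1]. In the population model, $Q(u)=\|G(u)\|_{L^2}^2$ and $L=M$. In both, $\mu_j^{1/j}\uparrow L$. For the sample model this follows from $L^j\le\operatorname{tr}A^j\le n\mu_j$.

A *weight* is a $w\ge0$ in $L^2(P)$ with $Pw=1$. The $m$th iterate is $G(w_m)$, where $w_0=1$ and

$$b_m=\frac{\tau-Q(w_m)}2,\qquad v_m=Aw_m+b_m,\qquad Z_m=Pv_m^+,\qquad w_{m+1}=\frac{v_m^+}{Z_m}. \tag{1}$$

The points rejected by $g_m$ are those where $v_m\le0$. Let $J_m=\|v_m^+\|^2$, and call $\tau$ *admissible* if $J_0>0$. Every $\tau\ge0$ is admissible, because $Pv_0=(\tau+\mu_1)/2$. The next statement is a form of the descent property in [5].

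**Proposition 1.** *For admissible $\tau$ all iterates exist, and*

$$\frac{\tau+Q(w_m)}{2\|w_m\|}\le\sqrt{J_m},\qquad \sqrt{J_m}+\frac{Q(w_{m+1}-w_m)}{2\|w_{m+1}\|}\le\sqrt{J_{m+1}}. \tag{2}$$

*Proof of Proposition 1.* The first inequality follows from $\frac12(\tau+Q(w_m))=\langle w_m,v_m\rangle\le\|w_m\|\sqrt{J_m}$. For the second, note that

$$\sqrt{J_m}\,\|w_{m+1}\|=\langle w_{m+1},v_m\rangle=\tfrac12\big(\tau+Q(w_{m+1})-Q(w_{m+1}-w_m)\big),$$

and apply the first inequality at $m+1$. In particular $J_m$, and hence $Z_m$, stays positive. □

For $\lambda>L$ define

$$S(\lambda)=\langle1,(\lambda-A)^{-1}1\rangle,\qquad w^\lambda=\frac{(\lambda-A)^{-1}1}{S(\lambda)},\qquad \Theta(\lambda)=Q(w^\lambda)+\frac2{S(\lambda)}=\frac{d}{d\lambda}\frac{\lambda}{S(\lambda)} .$$

The Neumann series shows that $w^\lambda$ is a strictly positive weight. The *threshold* is

$$\tau_*=\inf_{\lambda>L}\Theta(\lambda).$$

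We write $\Theta_n,\hat\tau_n$ for these objects in the sample model and $\Theta_f,\tau_c$ in the population model.

Let $e=A^{1/2}1$ and $C=A-e\otimes e=A^{1/2}(I-1\otimes1)A^{1/2}$, so that $0\le C\le A$. Let $\nu$ be the spectral measure of $C$ at $e$. It has total mass $\mu_1$.

**Proposition 2.** *For $\lambda>L$ we have $A^{1/2}w^\lambda=\lambda(\lambda-C)^{-1}e$ and*

$$\Theta(\lambda)=2\lambda-\mu_1+\int\left(\frac s{\lambda-s}\right)^2d\nu(s). \tag{3}$$

*Thus $\Theta$ is convex and $\Theta'\le2$. Moreover $\Theta(\lambda)\le\frac94\lambda$ for $\lambda\ge\frac43L$, and $L\le\tau_*\le3L$.*

*Proof of Proposition 2.* For a weight $w$, put $\xi=A^{1/2}w$, $b=(\tau-Q(w))/2$ and $Z=P(Aw+b)=\langle e,\xi\rangle+b$. Expanding gives

$$A^{1/2}(Aw+b)=C\xi+Ze,\qquad 2Z=\tau+\mu_1-\|\xi-e\|^2. \tag{4}$$

Take $w=w^\lambda$ and $\tau=\Theta(\lambda)$. Then $b=1/S(\lambda)$, $Aw+b=\lambda w$ and $Z=\lambda$, so (4) gives both identities.

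Let $Y=\lambda/(\lambda-s)$, where $s$ is distributed according to the spectral measure of $A$ at $1$. By the definition of $\Theta$,

$$\frac{\Theta(\lambda)}{\lambda}=\frac{\mathbb EY+\mathbb EY^2}{(\mathbb EY)^2}. \tag{5}$$

If $\lambda\ge\frac43L$, then $1\le Y\le4$, so $Y^2\le5Y-4$. Hence (5) is at most $(6\mathbb EY-4)/(\mathbb EY)^2\le\frac94$. Taking $\lambda=\frac43L$ gives $\tau_*\le3L$, while (3) gives $\tau_*\ge2L-\mu_1\ge L$. □

Extend $\Theta$ to $\lambda=L$ by its limit, which may be infinite. Formula (3) still holds there, by monotone convergence. For $\tau\ge\tau_*$, let $\lambda(\tau)$ be the largest solution of $\Theta(\lambda)=\tau$ in $[L,\infty)$.

We will separate the probability from the dynamics as follows. Let $\pi$ be the law of $f(X_1)$, with moments $\pi_j=\int f^{j+1}$. Its support contains $M$, and $f$ has no flat top exactly when $\pi(\{M\})=0$. Let $F$ be the vector $(f(X_i))_i$, with functions of $F$ taken entrywise.

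**Definition 2.** A deterministic sequence of samples, with sizes tending to infinity, is *regular* if for all integers $j,l\ge0$,

$$PF^j\to\pi_j,\qquad \|A^jF^l-F^{j+l}\|\to0,\qquad \|G(F^j)-f^{j+1}\|_{L^1}\to0. \tag{6}$$

Lemma 6 shows that these countably many limits hold in probability. Suppose that each of the properties $\mathcal P_1,\mathcal P_2,\dots$ of a sample has outer probability not tending to zero. Then some regular sequence has an $i$th member with property $\mathcal P_i$ for every $i$: choose that member large and with the first $i$ errors in (6) below $1/i$. So it suffices to argue along regular sequences. Any further limit known to hold in probability may be added to (6).

Along a regular sequence, $\mu_j\to\pi_j$ and

$$\inf_{\tau\ge\tau_0}J_0\ \to\ \int\left(\left(y+\tfrac{\tau_0-\pi_1}2\right)^+\right)^2d\pi(y)>0. \tag{7}$$

In particular, with probability tending to one, all $\tau\ge\tau_0$ are admissible.

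## 3 Main Results

The first theorem is exact and holds for every sample.

**Theorem 1.** *In either model, let $\tau$ be admissible.*

1. *We have $b_m\ge0$ for all $m$ if and only if $\tau\ge\tau_*$.*
2. *If $\tau\ge\tau_*$, then $w_m\to w_\infty:=w^{\lambda(\tau)}$ in $L^2(P)$, where $w^L$ means $\lim_{\lambda\downarrow L}w^\lambda$. Moreover $P|w_\infty-1|\le6\sqrt{\mu_1/\tau}$.*
3. *In the sample model, if $\tau\ge\hat\tau_n$, no point is ever rejected. If $\tau<\hat\tau_n$, every fixed point $w$ of (1) satisfies $Q(w)\ge\tau$.*

*Proof of Theorem 1.* Let $\xi_m=A^{1/2}w_m$. As long as $b_0,\dots,b_m\ge0$, there is no truncation in (1), and (4) gives $\xi_{m+1}=e+C\xi_m/Z_m$. Hence $\xi_m=(1+\phi_m(C))e$, where

$$\phi_0=0,\qquad \phi_{m+1}(s)=\frac{s(1+\phi_m(s))}{Z_m},\qquad 2Z_m=\tau+\mu_1-\int\phi_m^2\,d\nu. \tag{8}$$

By induction, $\phi_m$ is nondecreasing in $m$ on $[0,L]$ and $Z_m$ is nonincreasing during this period. We also have

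$$Q(w_m)=\int(1+\phi_m)^2d\nu,\qquad Z_m\ge\langle e,\xi_m\rangle\ge\mu_1. \tag{9}$$

Suppose that $\tau\ge\tau_*$, and put $\lambda=\lambda(\tau)$ and $\phi(s)=s/(\lambda-s)$. By Proposition 2,

$$\int(1+\phi)^2d\nu=\lim_{\lambda'\downarrow\lambda}Q(w^{\lambda'})\le\tau .$$

If $\phi_m\le\phi$, then $b_m\ge0$ by (9). Then $Z_m\ge\lambda$ by (3) and (8), and so $\phi_{m+1}\le\phi$. Thus $b_m\ge0$ and $Z_m\ge\lambda$ for all $m$.

Conversely, suppose that all $b_m\ge0$. By (9) the $\phi_m$ are bounded in $L^2(\nu)$, so they converge there by monotonicity. Therefore $\xi_m$, $b_m$ and $w_{m+1}=(A^{1/2}\xi_m+b_m)/Z_m$ converge, and $Z_m\downarrow Z>0$.

Integrating the inequality $w_m\ge A^m1/(Z_0\cdots Z_{m-1})$ gives $Z_0\cdots Z_{m-1}\ge\mu_m$, so $Z\ge L$. Passing to the limit in (8) gives $\lim\phi_m(s)=s/(Z-s)$ for $\nu$-almost every $s$, and then $\Theta(Z)=\tau$. This proves part 1.

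Since $Z\ge\lambda(\tau)$, we must have $Z=\lambda(\tau)=\lambda$. By Proposition 2, $\lim\xi_m=\lim_{\lambda'\downarrow\lambda}A^{1/2}w^{\lambda'}$. The identity $\lambda'w^{\lambda'}=Aw^{\lambda'}+\frac12(\Theta(\lambda')-Q(w^{\lambda'}))$ then shows that $\lim w_m=\lim_{\lambda'\downarrow\lambda}w^{\lambda'}$.

The limit satisfies $\lambda(w_\infty-1)=Aw_\infty-PAw_\infty$ and $Q(w_\infty)\le\tau$. Hence

$$P|w_\infty-1|\le\frac{2PAw_\infty}{\lambda}\le\frac{2\sqrt{\mu_1\tau}}{\lambda}.$$

Because $\lambda$ is the largest root, $\tau\le\Theta(\frac43\lambda)\le3\lambda$. Part 2 follows.

In the sample model $A$ has a positive diagonal, so $w_m>0$ and $b_m\ge0$ imply $v_m>0$. Finally, let $w$ be a fixed point with $b=(\tau-Q(w))/2>0$ and normalizer $Z$. Then $w>0$ and $Aw<Zw$ entrywise, so $Z>L$ by the Perron–Frobenius theorem. Thus $w=w^Z$, $b=1/S(Z)$ and $\tau=\Theta_n(Z)\ge\hat\tau_n$. □

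Our central result is that nothing lies between this behavior and collapse.

**Theorem 2.** *Suppose that $f$ has no flat top. Fix $\varepsilon>0$ and a pdf $h$. With probability tending to one, the following hold for all $\tau\ge\tau_0$ simultaneously.*

1. *If $\tau\ge\hat\tau_n$, no iterate rejects any sample point.*
2. *If $\tau<\hat\tau_n$, then for all sufficiently large $m$, the iterate $g_m$ rejects at least $(1-\varepsilon)n$ points and $\|g_m-h\|_{L^1}\ge2-\varepsilon$.*

*Proof of Theorem 2.* Part 1 is contained in Theorem 1. For part 2, first fix the sample and an admissible $\tau<\hat\tau_n$. The weights form a compact set, so (2) gives $J_m\uparrow J_\infty<\infty$ and $Q(w_{m+1}-w_m)\to0$.

Let $(w',w)$ be a limit point of $(w_m,w_{m+1})$. Then $w$ is the update of $w'$, and $Q(w-w')=0$. Thus $Aw=Aw'$ and $Q(w)=Q(w')$, so $w$ is a fixed point. By Theorem 1, $Q(w)\ge\tau$. Its normalizer therefore satisfies $Z\le PAw\le\sqrt{\mu_1Q(w)}$, and

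$$J_\infty=Z\,\frac{\tau+Q(w)}2\le\sqrt{\mu_1}\,Q(w)^{3/2}.$$

Consequently $\liminf_mQ(w_m)\ge\kappa:=(J_\infty^2/\mu_1)^{1/3}$.

Now take a regular sequence and any choice of $\tau\in[\tau_0,\hat\tau_n)$ along it. It suffices to obtain the conclusion on a subsequence, so we may assume that $\tau$ is bounded or tends to infinity. In the first case, Lemma 3 gives $J_\infty\to\infty$. In the second, $J_\infty\ge J_0\ge\tau^2/4$. Either way, $\kappa\to\infty$ and eventually $\kappa\ge4\tau$.

For all large $m$ we then have $Q(w_m)\ge\kappa/2\ge2\tau$. So every point not rejected by $g_m$ satisfies $g_m(X_i)>Q(w_m)/4$. By Markov's inequality, the fraction of such points is at most

$$\frac{4PAw_m}{Q(w_m)}\le4\sqrt{\frac{2\mu_1}{\kappa}}\to0 .$$

For the $L^1$ claim, fix $D>0$ and let $E$ be the union of the balls of radius $D\sigma$ around these points. Let $\tilde g$ be obtained from $g_m$ by keeping its weights and replacing $q(t)$ with $q((t-D)^+)$. Its integral is a finite constant $I_D$ depending only on $q$, $d$ and $D$. Since $q$ is nonincreasing, $\tilde g>\kappa/8$ on $E$. So $E$ has Lebesgue measure at most $8I_D/\kappa$, and $\int_Eh\to0$ uniformly over these $m$.

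On the other hand, $\int_Eg_{m+1}\ge\int_{\|z\|_2\le D}q(\|z\|_2)\,dz$. Take $D$ large and use $\|g_{m+1}-h\|_{L^1}\ge2\int_E(g_{m+1}-h)$. □

The dichotomy needs only $n\sigma^d\to\infty$, but the position of the threshold depends on the bandwidth.

**Theorem 3.** *Let $\gamma_n=\log n/(n\sigma^d)$.*

1. *If $\|T_{\sigma,n}\|_{op}\xrightarrow{p}\ell$ for a finite constant $\ell$, then $\ell\ge M$ and $\hat\tau_n\xrightarrow{p}\inf_{\lambda>\ell}\Theta_f(\lambda)$.*
2. *If $\gamma_n\to0$, then $\hat\tau_n\xrightarrow{p}\tau_c\in[M,3M]$.*
3. *If $\gamma_n\to\infty$, then $\hat\tau_n\,(\log\gamma_n)/\gamma_n\xrightarrow{p}2q(0)$.*

*Proof of Theorem 3.* Take a regular sequence with $L\to\ell$. Since $\mu_j\to\pi_j$, the spectral measure of $A$ at $1$ converges weakly to $\pi$. Hence $\ell\ge M$, and by (5), $\Theta_n\to\Theta_f$ locally uniformly on $(\ell,\infty)$.

Large $\lambda$ do not affect the infimum, because $\Theta_n(\lambda)\ge2\lambda-\mu_1$. For $L<\lambda\le\ell+\delta$, the bound $\Theta_n'\le2$ gives $\Theta_n(\lambda)\ge\Theta_n(\ell+\delta)-2(\ell+\delta-L)$. Letting $n\to\infty$ and then $\delta\downarrow0$ proves part 1. Part 2 follows from Lemma 7 and Proposition 2.

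For part 3, Lemma 7 reduces the claim to showing that $\hat\tau_n/L\to2$ along regular sequences with $L\to\infty$. We already know that $\hat\tau_n\ge2L-\mu_1$. At $\lambda=(1+\delta)L$, the variable in (5) satisfies $1\le Y\le1+1/\delta$ and $\mathbb EY-1\le\mu_1/(\delta L)\to0$. Thus $\Theta_n(\lambda)/\lambda\to2$, and $\delta>0$ was arbitrary. □

**Theorem 4.** *Suppose that $f$ has no flat top, and run the iteration with $\tau=\tau_n\ge\tau_0$, which may depend on the sample. Then*

$$\limsup_{m\to\infty}\|g_m-f\|_{L^1}\xrightarrow{p}0$$

*if and only if $\tau_n\xrightarrow{p}\infty$ and $\mathbb P(\tau_n\ge\hat\tau_n)\to1$.*

*Proof of Theorem 4.* If $\tau_n\ge\hat\tau_n$, Theorem 1 bounds the limit superior by $6\sqrt{\mu_1/\tau_n}+\|\bar f_{\sigma,n}-f\|_{L^1}$. Together with Lemma 6, this proves sufficiency.

Conversely, assume the convergence. Theorem 2 with $h=f$ gives $\mathbb P(\tau_n<\hat\tau_n)\to0$. Suppose that $\mathbb P(\tau_n\le K)$ does not tend to zero for some $K$. Then there is a regular sequence with $\hat\tau_n\le\tau_n\le K$ and $\|G(w_\infty)-f\|_{L^1}\to0$. Lemma 5 rules this out. □

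**Theorem 5.** *Suppose that $f$ has no flat top. Fix $\tau\ge0$ and put*

$$\Delta_n=\sup_{m\ge0}\left\|R^m_{\sigma,n}(\bar f_{\sigma,n})-R^m(f)\right\|_{L^1}.$$

1. *If $\tau>\tau_c$ and $n\sigma^d/\log n\to\infty$, then $\Delta_n\xrightarrow{p}0$. The iterates $R^m(f)$ converge in $L^1$ to the pdf proportional to $f/(\lambda-f)$, where $\lambda$ is the largest root of $\Theta_f(\lambda)=\tau$.*
2. *If $\tau<\tau_c$, or if $n\sigma^d/\log n\to0$, then $\Delta_n\xrightarrow{p}2$.*

Since $\tau_c\ge M>0$, the iteration of [1] falls under the second case.

*Proof of Theorem 5.* For part 1, Theorem 1 identifies the population limit. By Lemma 7 we may work along a regular sequence with $L\to M$.

The convex function $\Theta_f$ crosses the level $\tau$ strictly upward at $\lambda>M$. Since $\Theta_n$ is convex and converges to $\Theta_f$, eventually $\tau>\hat\tau_n$, and the sample root $\lambda(\tau)$ converges to $\lambda$. In particular there is no truncation in either model.

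Write the population weights as $r_m(f)$, for $m\le\infty$. For finite $m$, the weight $w_m$ is a linear combination of the $A^j1$ whose coefficients are the same continuous functions of finitely many moments in both models. So (6) gives $\|w_m-r_m(F)\|\to0$ and $\|G(w_m)-fr_m(f)\|_{L^1}\to0$. The Neumann series gives the same for $m=\infty$.

To make this uniform, use $w_{m+1}=1+(Aw_m-PAw_m)/Z_m$. In either model it yields

$$\|w_{m+1}-w_\infty\|\le\frac{\sqrt{L\,Q(w_m-w_\infty)}+(Z_m-\lambda(\tau))\|w_\infty-1\|}{\lambda(\tau)} .$$

By the proof of Theorem 1, the right side is nonincreasing in $m$ and tends to zero. For fixed $m$, its sample value converges to its population value. So once $m$ and $n$ are large, all later iterates in both models are uniformly close to their limits. This proves part 1.

If $\tau<\tau_c$, Lemma 4 shows that $R^m(f)$ concentrates on sets of arbitrarily small measure, whereas $g_m\le q(0)\sigma^{-d}$. Hence $\Delta_n=2$ for every $n$. If $\tau\ge\tau_c$ and $n\sigma^d/\log n\to0$, then $R^m(f)$ converges in $L^1$ to a pdf $h$, and $\hat\tau_n\xrightarrow{p}\infty$ by Theorem 3. Apply Theorem 2 with this $h$. □

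**Example.** For a nondegenerate Gaussian density on $\mathbb R^2$, $\pi$ is uniform on $[0,M]$. With $t=\log(\lambda/(\lambda-M))$ we find

$$\Theta_f=M\,\frac{e^t+t-1}{t^2},\qquad \frac{d\Theta_f}{dt}=M\,\frac{(t-2)(e^t-1)}{t^3}.$$

So $\tau_c=(e^2+1)M/4$. For $\tau\ge\tau_c$, the limiting population weight at the mode is $e^t\le e^2$ times the weight infinitely far from it. Thus a remote point can be discounted by at most a factor $e^2$ before the iteration collapses.

## 4 Auxiliary Results

Throughout this section $f$ has no flat top. For $0\le a<M$ we then have

$$\frac{a^K}{\pi_K}\to0,\qquad \frac{\pi_{2K}}{\pi_K^2}\to\infty\qquad(K\to\infty). \tag{10}$$

The first limit holds because $M\in\operatorname{supp}\pi$. The second follows from it and from $\pi_K\le a^K+\pi((a,M])^{1/2}\pi_{2K}^{1/2}$, on letting $a\uparrow M$. We will often use Chebyshev's association inequality, which says that two nondecreasing functions of one random variable have nonnegative covariance.

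After many steps, a weight need not be close in norm to a fixed function of $F$. It may carry spikes of vanishing mass and substantial norm. The next definition allows such spikes, provided that they lie at or above $M$ in the spectrum of $A$.

Fix a regular sequence and suppress $n$ from the notation. For $0\le a<M$, let $\Pi_a$ be the spectral projection of $A$ onto $[0,a]$. For a sequence of vectors $u$ put

$$[u]_a=\limsup_n\big(P|u|+\|\Pi_au\|\big).$$

**Definition 3.** A sequence $u$ has *profile* $r\in L^2(\pi)$, written $u\sim r$, if $\|u\|$ is bounded and

$$\lim_{K\to\infty}[u-p_K(F)]_a=0\quad\text{for every }a<M,$$

where the $p_K$ are continuous functions on $[0,M]$ converging to $r$ in $L^2(\pi)$.

We have $[u]_a\le2\limsup\|u\|$, and $\|p(F)\|\to\|p\|_{L^2(\pi)}$ for continuous $p$. So the choice of $p_K$ does not matter, and we may use polynomials. The relation respects linear combinations with convergent coefficients. It is unchanged by adding a sequence that tends to zero in norm. We write $y$ for the variable in $[0,M]$.

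**Lemma 1.** *Suppose that $u\sim r$.*

1. *$Pu\to\int r\,d\pi$ and $\|G(u)-fr(f)\|_{L^1}\to0$.*
2. *If $\|Au\|$ is bounded, then $Au\sim yr$.*
3. *If $u\ge-B$ and $r\ge-B$ for a constant $B\ge0$, then $u^+\sim r^+$.*
4. *If $\chi$ is continuous on $[0,\infty)$ and nonnegative on $[M,\infty)$, then*
$$\liminf_n\langle u,\chi(A)u\rangle\ge\int\chi r^2\,d\pi .$$

*Proof of Lemma 1.* Part 1 follows from (6) by polynomial approximation. For part 2, any norm-bounded sequence $z$ satisfies

$$P|Az|\le\langle A1,|z|\rangle\le MP|z|+\|A1-F\|\,\|z\|,\qquad \|\Pi_aAz\|\le M\|\Pi_az\|.$$

Thus $[Az]_a\le M[z]_a$. Apply this to $z=u-p_K(F)$ with polynomial $p_K$, and use (6).

For part 3, choose continuous $p_K\ge-B$. Then $\|u^--p_K(F)^-\|^2\le B\,P|u-p_K(F)|$, so $u^-\sim r^-$. Now use $u^+=u+u^-$.

For part 4, let $p$ be a polynomial. By (6), the moments of the spectral measure of $A$ at $p(F)$ converge to those of the compactly supported measure $p^2\pi$. So these measures converge weakly. If $\chi$ vanishes on $[a,\infty)$ for some $a<M$, then

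$$\big|\langle u,\chi(A)u\rangle-\langle p(F),\chi(A)p(F)\rangle\big|\le\|\chi\|_\infty\|\Pi_a(u-p(F))\|\big(\|u\|+\|p(F)\|\big).$$

Letting $p\to r$ gives $\langle u,\chi(A)u\rangle\to\int\chi r^2d\pi$.

For general $\chi$, take $a'<a<M$ and a continuous $\theta$ with values in $[0,1]$, equal to one on $[0,a']$ and zero on $[a,\infty)$. Then $\chi\ge\theta\chi-\sup_{[a',M]}\chi^-$. Apply the previous case to $\theta\chi$ and let $a'\uparrow M$, using $\pi(\{M\})=0$ and the boundedness of $\|u\|$. □

The next lemma describes the weights at any time up to the first truncation, however late it comes.

**Lemma 2.** *Let $w=\sum_j\alpha_jA^j1$ be a norm-bounded sequence of weights. The sums are finite and $\alpha_j\ge0$, but the coefficients and the number of terms may depend on $n$. Then along a subsequence $w\sim r$, with $r$ nonnegative and nondecreasing on $[0,M)$.*

*Proof of Lemma 2.* Say $\|w\|\le B$. Since $\sum_j\alpha_j\mu_j=1$ and $\mu_j\to\pi_j>0$, we can pass to a subsequence on which each $\alpha_j$ has a limit $\bar\alpha_j$. Put $p_K=\sum_{j<K}\bar\alpha_jy^j$. All terms of $w$ are nonnegative, so (6) gives $\|p_K\|_{L^2(\pi)}\le B$. Hence $p_K$ increases to a nonnegative nondecreasing $r$ and converges to it in $L^2(\pi)$.

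By (6), $[w-p_K(F)]_a=[z]_a$, where $z=\sum_{j\ge K}\alpha_jA^j1$. The moments $\mu_j$ are log-convex, so $\mu_{i+j}/(\mu_i\mu_j)$ is nondecreasing in each index. Therefore

$$B^2\ge\|z\|^2=\sum_{i,j\ge K}\alpha_i\alpha_j\mu_{i+j}\ge\frac{\mu_{2K}}{\mu_K^2}(Pz)^2 .$$

Also $\mu_j\ge\mu_K^{j/K}$ for $j\ge K$. So whenever $\mu_K>a^K$,

$$\|\Pi_az\|\le\sum_{j\ge K}\alpha_j\mu_j\,\frac{a^j}{\mu_j}\le\frac{a^K}{\mu_K}.$$

Let $n\to\infty$ and then $K\to\infty$. By (10), $[z]_a\to0$. □

**Lemma 3.** *Along a regular sequence, let $\tau\in[\tau_0,\hat\tau_n)$ be bounded. Then $J_\infty=\sup_mJ_m$ tends to infinity.*

*Proof of Lemma 3.* Suppose that, along a subsequence, $J_m\le B^2$ for all $m$. By (2) and (7), we may also assume that $J_m\ge j_0$ for all $m$, where $j_0>0$ is a constant.

By Theorem 1 there is a first index $m_0$, depending on $n$, with $b_{m_0}<0$. The weight $w_{m_0}$ is a nonnegative combination of the $A^j1$. It equals $1$ if $m_0=0$. Otherwise (9) gives $\|w_{m_0}\|=\sqrt{J_{m_0-1}}/Z_{m_0-1}\le B/\mu_1$.

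For the rest of this proof, the index $i$ stands for time $m_0+i$. We claim that for every fixed $i\ge0$, along a further subsequence,

$$w_i\sim r_i\ge0,\qquad r_i(y)/y^i\text{ is nondecreasing on }(0,M),\qquad \limsup_nb_i\le0. \tag{11}$$

Lemma 2 gives the case $i=0$. Assume (11) for $i$, and note that $\int r_i\,d\pi=1$.

*The next profile.* By (2), $Q(w_i)$ is bounded, so we may assume that $b_i\to\beta\le0$. Let $u=Aw_i$. Since $0\le u\le v_i^++|b_i|$, the norm of $u$ is bounded. Lemma 1 now gives

$$u\sim yr_i,\qquad v_i^+\sim(yr_i+\beta)^+,\qquad Z_i\to\zeta:=\int(yr_i+\beta)^+d\pi .$$

Suppose that $\zeta=0$. Lemma 1(4), applied to $v_i^+\sim0$ with $\chi(y)=y-M$, gives $Q(v_i^+)\ge Mj_0-o(1)$. Then by (2),

$$B\ge\frac{\tau+Q(w_{i+1})}{2\|w_{i+1}\|}=\frac{\tau Z_i+Q(v_i^+)/Z_i}{2\sqrt{J_i}}\to\infty,$$

which is impossible. So $\zeta>0$, and $w_{i+1}\sim r_{i+1}:=(yr_i+\beta)^+/\zeta$. Because $\beta\le0$, the function

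$$\frac{r_{i+1}(y)}{y^{i+1}}=\frac1\zeta\left(\frac{r_i(y)}{y^i}+\frac{\beta}{y^{i+1}}\right)^+$$

is nondecreasing.

*The next offset.* Put $w'=(u+\beta)^+/P(u+\beta)^+$, so that $\|w'-w_{i+1}\|\to0$. The ratio $(u+\beta)^+/u$ is a nondecreasing function of $u>0$. Chebyshev's inequality under the probability measure $u\,dP/Pu$ gives

$$\langle w',u\rangle\ge\frac{\|u\|^2}{Pu}. \tag{12}$$

We have $Pu\to z:=\int yr_i\,d\pi\in(0,M]$. Apply Lemma 1(4) to $w_i$ with $\chi(y)=y^2-zy$:

$$\liminf_n\big(\|u\|^2-zQ(w_i)\big)\ge\int(y-z)\,(yr_i)\,r_i\,d\pi\ge0. \tag{13}$$

The last step is Chebyshev's inequality under $r_i\,d\pi$. Together, (12) and (13) give $\langle w_{i+1},Aw_i\rangle\ge Q(w_i)-o(1)$. Since $A$ is positive semidefinite,

$$Q(w_{i+1})\ge2\langle w_{i+1},Aw_i\rangle-Q(w_i)\ge Q(w_i)-o(1).$$

Hence $\limsup b_{i+1}\le0$, which completes the induction.

*The contradiction.* By (11) and Chebyshev's inequality under $y^id\pi/\pi_i$, every nonnegative nondecreasing $\psi$ satisfies

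$$\int\psi r_i\,d\pi\ge\frac1{\pi_i}\int\psi y^i\,d\pi. \tag{14}$$

Use this with $\psi=r_i$ and then with $\psi=y^i$. Together with Lemma 1(4) for $\chi=1$, it gives

$$\liminf_n\|w_i\|^2\ge\int r_i^2\,d\pi\ge\frac{\pi_{2i}}{\pi_i^2}.$$

On the other hand, $\int(y-\pi_1)r_i^2\,d\pi\ge0$ by Chebyshev's inequality. So Lemma 1(4) with $\chi(y)=y-\pi_1$ gives $Q(w_i)\ge\pi_1\|w_i\|^2-o(1)$. By (2),

$$\tau_0+\pi_1\|w_i\|^2-o(1)\le2B\|w_i\| .$$

This bounds $\limsup_n\|w_i\|$ by a constant independent of $i$, contradicting (10) when $i$ is large. □

**Lemma 4.** *If $0\le\tau<\tau_c$, then $\int_{\{f>a\}}R^m(f)\to1$ as $m\to\infty$, for every $0\le a<M$.*

*Proof of Lemma 4.* In the population model, let $m_0$ be the first index with $b_{m_0}<0$, and write $w_{m_0+i}=r_i(f)$. The function $r_0$ is a polynomial with nonnegative coefficients.

Suppose that $r_i/y^i$ is nondecreasing and $b_{m_0+i}\le0$. Then $r_{i+1}$ is proportional to $(yr_i+b_{m_0+i})^+$, so $r_{i+1}/y^{i+1}$ is nondecreasing. Since $A$ is now multiplication by $y$, the inequalities (12) and (13) hold without error terms. They give $Q(w_{m_0+i+1})\ge Q(w_{m_0+i})$, so $b_{m_0+i+1}\le0$.

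By induction, (14) holds for all $i$. Taking $\psi=1_{(a,M]}$ shows that the mass in question is at least $1-a^i/\pi_i$, which tends to one by (10). □

**Lemma 5.** *For $K<\infty$, there is no regular sequence with $\hat\tau_n\le\tau\le K$ along which $\|G(w_\infty)-f\|_{L^1}\to0$.*

*Proof of Lemma 5.* Suppose there is one. By Theorem 1 and (3), we have $\lambda w_\infty=Aw_\infty+b$ with

$$\mu_1\le L\le\lambda\le\tfrac12(K+\mu_1),\qquad 0\le b\le K/2,\qquad Q(w_\infty)\le K.$$

Thus $\|Aw_\infty\|\le\sqrt{LK}$ and $\|w_\infty\|$ are bounded. Approximate $w_\infty$ within $1/n$ by an iterate and apply Lemma 2. Along a subsequence, $w_\infty\sim r$, $\lambda\to\bar\lambda$ and $b\to\beta$.

By Lemma 1(2), the zero sequence has profile $(\bar\lambda-y)r-\beta$. By Lemma 1(4) with $\chi=1$, this function vanishes $\pi$-almost everywhere. But Lemma 1(1) and our hypothesis force $r=1$ $\pi$-almost everywhere. So $\pi$ is a point mass, necessarily at $M$, and $f$ has a flat top. □

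## 5 Basic Lemmas

**Lemma 6.** *Each limit in (6) holds in probability.*

**Lemma 7.** *Let $\gamma_n=\log n/(n\sigma^d)$. If $\gamma_n\to0$, then $\|T_{\sigma,n}\|_{op}\xrightarrow{p}M$. If $\gamma_n\to\infty$, then $\|T_{\sigma,n}\|_{op}\,(\log\gamma_n)/\gamma_n\xrightarrow{p}q(0)$.*

Both follow from standard estimates, and neither restricts the set $\{f=M\}$.

## A Proofs

*Proof of Lemma 6.* The first limit is the law of large numbers. For the second, let $j\ge1$ and $l,l'\ge0$, and expand

$$\langle F^l,A^jF^{l'}\rangle=n^{-j-1}\sum_{i_0,\dots,i_j}f(X_{i_0})^lf(X_{i_j})^{l'}\prod_{t=1}^jk_\sigma(X_{i_{t-1}},X_{i_t}).$$

There are $O(n^p)$ tuples with $p\le j$ distinct indices. The kernel factors of such a tuple form a connected multigraph on those indices. Keep a spanning tree, and bound the other $j+1-p$ kernel factors by $q(0)\sigma^{-d}$. Integrating out the leaves in turn bounds the expectation of the tree product by $M^{p-1}$. So these tuples contribute $O((n\sigma^d)^{-(j+1-p)})\to0$ to the expectation.

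Let $K_\sigma$ be convolution with the kernel and $M_f$ multiplication by $f$. A tuple of distinct indices has expectation

$$\left\langle f^{l+1},(K_\sigma M_f)^{j-1}K_\sigma f^{l'+1}\right\rangle_{L^2}\to\pi_{j+l+l'},$$

because the $K_\sigma$ are contractions converging strongly to the identity on $L^2(\mathbb R^d)$. Thus $\mathbb E\langle F^l,A^jF^{l'}\rangle\to\pi_{j+l+l'}$, which also holds for $j=0$. Expanding the square gives $\mathbb E\|A^jF^l-F^{j+l}\|^2\to0$.

For the third limit, $G(F^j)$ has mean $K_\sigma f^{j+1}$ and integrated variance at most $M^{2j}q(0)/(n\sigma^d)$. So it converges to $f^{j+1}$ in $L^2$, in probability. It is nonnegative, and its integral $PF^j$ converges to $\int f^{j+1}$. Scheffé's lemma, applied along subsequences, gives convergence in $L^1$. □

*Proof of Lemma 7.* The norm $L=\|T_{\sigma,n}\|_{op}$ is at most the largest row sum of $A$. Given $X_i$, the variables $k_\sigma(X_i,X_j)/k_\sigma(0,0)$ with $j\ne i$ are independent and lie in $[0,1]$. Their sum has mean at most $N:=Mn\sigma^d/q(0)$. Chernoff's inequality and a union bound give, for $t\ge1$,

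$$\mathbb P\left(L>tM+\frac{q(0)}{n\sigma^d}\right)\le n\exp\big(-N(t\log t-t+1)\big). \tag{15}$$

If $\gamma_n\to0$, this tends to zero for every fixed $t>1$. The matching lower bound follows from $L\ge\mu_j^{1/j}\xrightarrow{p}\pi_j^{1/j}$ and $\pi_j^{1/j}\uparrow M$.

If $\gamma_n\to\infty$, fix $\delta>0$ and take $t=(1+\delta)q(0)\gamma_n/(M\log\gamma_n)$. The right side of (15) is then $n^{-\delta+o(1)}$, which gives the upper bound.

For the lower bound we use [7, Theorem 1.2(ii)]. It states that if the sampling density is bounded and $n^{-\eta}\ll nr^d\ll\log n$ for all $\eta>0$, then the largest number $\omega$ of sample points with mutual distances at most $r$ satisfies

$$\omega\cdot\frac{\log\big(\log n/(nr^d)\big)}{\log n}\to1\quad\text{almost surely.}$$

Take $r=\delta\sigma$. Testing $A$ on the indicator of such a set of points gives

$$L\ge\frac{q(\delta)\,\omega}{n\sigma^d}=(q(\delta)+o(1))\frac{\gamma_n}{\log\gamma_n}.$$

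Let $\delta\downarrow0$. □
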